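\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newcommand{\bF}{\bar F}

\begin{document}
\title{A short proof of the limit theorem for extreme shock models with a possibly increasing threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cirillo and H\"usler on the joint limit law of the index of the fatal shock and the numbers of strengthening and weakening shocks. As in their work, the shocks are i.i.d., the thresholds become extreme, and the ratios of their tail probabilities converge.

Given the two numbers, the index is a sum of independent geometric waiting times. The theorem therefore reduces to the exponential limit of a geometric variable, and its double integral is a convolution of two gamma densities.

We also recover their limit law for the lifetime, when the mean time between shocks is positive and finite and the expected number of strengthening shocks stays bounded.
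\end{abstract}

\section{Introduction}

A shock model is built on independent identically distributed (i.i.d.) pairs $(X_i,Y_i)$, $i\ge1$. The $i$th shock has size $X_i$ and arrives at time $T_i=Y_1+\dots+Y_i$, where $Y_i\ge0$. A failure rule selects the index $\nu$ of the fatal shock, and one asks for the laws of $\nu$ and of the lifetime $T_\nu$.

In cumulative models the rule depends on the sum of the sizes (Gut, 1990). In extreme models it depends on a single shock passing a threshold (Gut and H\"usler, 1999). Gut and H\"usler (2005) let large nonfatal shocks lower the threshold. Cirillo and H\"usler (2011), cited below as CH, added a running-in period in which moderate shocks raise it.

The main result of CH, their Theorem 2, is the joint limit law of $\nu$ and the numbers of strengthening and weakening shocks, for high thresholds with convergent tail ratios. The only proof we know is theirs. It starts from a double sum of binomial terms, cuts the inner sum into three ranges, replaces the middle range by a double integral, and finally removes the cut-off.

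We avoid this sum by recording the gaps between the shocks that affect the system. The probability of a given list of gaps is a constant times a product of geometric probabilities, so the limit can be taken one gap at a time. The only approximation left is $(1-p)^{\lfloor x/p\rfloor}\to e^{-x}$ as $p\to0$. Separating the path of a Markov chain from its holding times is a classical idea. It underlies the description of acyclic phase-type laws by Cumani (1982) and Bobbio et al.\ (2003). Our contribution is its application to this theorem, and the proof uses no result from these papers or from CH.

Section 2 recalls the model. Section 3 contains the proof, and then derives Theorem 3 of CH on the lifetime. Section 4 relates the argument to phase-type models, and Section 5 sums up. The urn models in the last part of CH are a separate topic and are not treated here.

\section{The shock model with a running-in period}

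Fix levels $\gamma\le\beta\le\alpha_{k,l}$, $k,l\ge0$. In CH, $\alpha_{k,l}=\alpha+b_k-c_l$ with monotone sequences $b_k$ and $c_l$, but we do not need this form. The system starts in state $(0,0)$. In state $(k,l)$, a shock of size $x$ is
\begin{itemize}
\item \emph{fatal} if $x\ge\alpha_{k,l}$;
\item \emph{weakening} if $\beta\le x<\alpha_{k,l}$, and the state becomes $(k,l+1)$;
\item \emph{strengthening} if $l=0$ and $\gamma\le x<\beta$, and the state becomes $(k+1,0)$;
\item \emph{idle} otherwise, and the state does not change.
\end{itemize}
Let $(N_+(n),N_-(n))$ be the state just before the $n$th shock, and let $\nu$ be the index of the first fatal shock. If there is none, put $\nu=T_\nu=\infty$. We study the events
$$
A_{k,l}=\{\nu<\infty,\ N_+(\nu)=k,\ N_-(\nu)=l\}.
$$
Since the intervals above are closed on the left, the relevant tail function is $\bF(x)=P\{X_1\ge x\}$. We write
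$$
q=\bF(\gamma),\qquad p=\bF(\beta),\qquad r_{k,l}=\bF(\alpha_{k,l}),
$$
and assume $p>0$. Empty products and $0^0$ equal $1$.

\section{The distribution of $\nu$}

\subsection{The exact distribution}

Fix $k,l\ge0$ and put $m=k+l+1$. Let $p_i=q$ for $1\le i\le k+1$ and $p_i=p$ for $k+1<i\le m$. Let $V_1,\dots,V_m$ be independent, with $P\{V_i=n\}=p_i(1-p_i)^{n-1}$ for $n\ge1$.

\begin{thm}\label{exact}
For every set $B$ of real numbers,
$$
P\{\nu\in B,\ A_{k,l}\}=w_{k,l}\,P\{V_1+\dots+V_m\in B\},
$$
where
$$
w_{k,l}=\frac pq\Bigl(1-\frac pq\Bigr)^k\,\frac{r_{k,l}}p\prod_{h=0}^{l-1}\Bigl(1-\frac{r_{k,h}}p\Bigr).
$$
\end{thm}

\begin{proof}
On $A_{k,l}$, exactly $m$ of the shocks up to $\nu$ are not idle. In order of arrival, they fall in
$$
\underbrace{[\gamma,\beta),\dots,[\gamma,\beta)}_{k},\quad
\underbrace{[\beta,\alpha_{k,0}),\dots,[\beta,\alpha_{k,l-1})}_{l},\quad
[\alpha_{k,l},\infty).
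$$
While we wait for the $i$th of them, a shock is idle exactly when it is below $\gamma$ (if $i\le k+1$) or below $\beta$ (if $i>k+1$). This has probability $1-p_i$. The event that $A_{k,l}$ occurs with waiting times $n_1,\dots,n_m\ge1$ thus prescribes one interval for each of $X_1,\dots,X_{n_1+\dots+n_m}$. By independence, its probability is
$$
(q-p)^k\,r_{k,l}\prod_{h=0}^{l-1}(p-r_{k,h})\prod_{i=1}^m(1-p_i)^{n_i-1}
=w_{k,l}\prod_{i=1}^m p_i(1-p_i)^{n_i-1}.
$$
On this event $\nu=n_1+\dots+n_m$. Sum over all lists whose total lies in $B$.
\end{proof}

\subsection{The asymptotic distribution}

Now let the levels depend on a parameter $t\to\infty$, the law of $(X_1,Y_1)$ being fixed. The conditions of CH are
\begin{equation}\label{cond}
p\to0,\qquad \frac pq\to g\in[0,1],\qquad \frac{r_{k,l}}p\to a_{k,l}\in[0,1]\quad\text{for each }k,l\ge0.
\end{equation}
With independent standard exponential variables $E_1,E_2,\dots$, put
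$$
\pi_{k,l}=g(1-g)^k\,a_{k,l}\prod_{h=0}^{l-1}(1-a_{k,h}),\qquad
Z_{k,l}=g\sum_{i=1}^{k+1}E_i+\sum_{i=k+2}^{k+l+1}E_i .
$$

\begin{thm}\label{main}
Under \eqref{cond}, for all $k,l\ge0$ and every interval $I$,
\begin{equation}\label{limit}
P\{p\nu\in I,\ A_{k,l}\}\to\pi_{k,l}\,P\{Z_{k,l}\in I\}.
\end{equation}
In particular, for $g>0$ and $z\ge0$, the probability $P\{\nu\ge z/\bF(\beta),\ A_{k,l}\}$ has the following limit.

\noindent i) For $l=0$,
$$
\frac{g(1-g)^k a_{k,0}}{k!}\int_{z/g}^\infty v^ke^{-v}\,dv .
$$
ii) For $l\ge1$,
\begin{multline*}
\Bigl(\frac{1-g}{g}\Bigr)^k\,\frac{a_{k,l}\prod_{h=0}^{l-1}(1-a_{k,h})}{k!\,(l-1)!}\\
\times\int_z^\infty u^{k+l}e^{-u}\int_0^1y^k(1-y)^{l-1}e^{-yu(1/g-1)}\,dy\,du .
\end{multline*}
\end{thm}

\begin{proof}
By \eqref{cond}, $w_{k,l}\to\pi_{k,l}$. If $g=0$, this limit is $0$ and \eqref{limit} follows from Theorem \ref{exact}. If $g>0$, then $q\to0$ as well as $p\to0$, so for $x\ge0$
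$$
P\{p_iV_i>x\}=(1-p_i)^{\lfloor x/p_i\rfloor}\to e^{-x}.
$$
Hence $pV_i$ converges in distribution to $gE_i$ for $i\le k+1$, and to $E_i$ for $i>k+1$. By independence, $p(V_1+\dots+V_m)$ converges in distribution to $Z_{k,l}$. This variable has a density, so Theorem \ref{exact} gives \eqref{limit}.

It remains to write out the case $I=[z,\infty)$. The variable $Z_{k,0}/g$ has the gamma density $v^ke^{-v}/k!$, which gives i). For $l\ge1$, the density of $Z_{k,l}$ at $u>0$ is the convolution
\begin{multline*}
\int_0^u\frac{s^ke^{-s/g}}{g^{k+1}k!}\,\frac{(u-s)^{l-1}e^{-(u-s)}}{(l-1)!}\,ds\\
=\frac{u^{k+l}e^{-u}}{g^{k+1}k!\,(l-1)!}\int_0^1y^k(1-y)^{l-1}e^{-yu(1/g-1)}\,dy,
\end{multline*}
where $s=uy$. Multiplying by $\pi_{k,l}$ and integrating over $u\ge z$ gives ii).
\end{proof}

Parts i) and ii) are Theorem 2 of CH, here without their restriction $a_{k,l}>0$. The choice $I=\mathbb R$ in \eqref{limit} is their Theorem 1. This completes the proof of the main result.

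We turn to the lifetime, for which we sum over $k$ and $l$. Define
$$
H(z)=\sum_{k,l\ge0}\pi_{k,l}\,P\{Z_{k,l}\le z\}.
$$
Part iii) below, combined with i) and ii), is Theorem 3 of CH. The total mass of $H$ may be less than one.

\begin{thm}\label{life}
Assume \eqref{cond} with $g>0$, and let $z>0$.

\noindent i) $P\{\nu>z/\bF(\beta)\}\to1-H(z)$.

\noindent ii) If $\mu=E(Y_1)\in(0,\infty)$, then $P\{T_\nu>z/\bF(\beta)\}\to1-H(z/\mu)$.

\noindent iii) If $a_{k,h}=a_h$ for all $k,h\ge0$, then
$$
1-H(z)=\sum_{n\ge0}\frac{z^n}{n!}\,e^{-z}\prod_{h=0}^{n-1}(1-a_h).
$$
\end{thm}

\begin{proof}
i) On $\{p\nu\le z\}\cap A_{k,l}$, more than $k+l$ of the first $\lfloor z/p\rfloor$ shocks reach $\gamma$. The expected number of such shocks is at most $zq/p$. By Markov's inequality,
$$
\sum_{k+l\ge M}P\{p\nu\le z,\ A_{k,l}\}\le\frac{zq}{pM}\to\frac z{gM}.
$$
Apply \eqref{limit} to the finitely many terms with $k+l<M$ and let $M\to\infty$. This gives $P\{p\nu\le z\}\to H(z)$.

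ii) For $x>0$ put $n=\lfloor x/p\rfloor$. Then $P\{\nu\le n\}\to H(x)$ by i), and $pT_n\to\mu x$ in probability by the law of large numbers. Since arrival times are nondecreasing,
$$
P\{\nu\le n\}-P\{pT_n>z\}\le P\{pT_\nu\le z\}\le P\{\nu\le n\}+P\{pT_n\le z\}.
$$
The lower bound tends to $H(x)$ if $x<z/\mu$, and the upper bound does so if $x>z/\mu$. Fatou's lemma gives $\sum\pi_{k,l}\le1$, so the series for $H$ converges uniformly and $H$ is continuous. Now let $x\to z/\mu$ from either side.

iii) With $\tilde a_l=\prod_{h<l}(1-a_h)$ we have $\pi_{k,l}=g(1-g)^k(\tilde a_l-\tilde a_{l+1})$. Averaging over $k$ turns $g(E_1+\dots+E_{k+1})$ into one standard exponential variable, because
$$
\sum_{k\ge0}g(1-g)^k\,\frac{s^ke^{-s/g}}{g^{k+1}k!}=e^{-s}.
$$
As $P\{E_1+\dots+E_{l+1}\le z\}=\sum_{n>l}z^ne^{-z}/n!$, we obtain
$$
H(z)=\sum_{l\ge0}(\tilde a_l-\tilde a_{l+1})\sum_{n>l}\frac{z^n}{n!}e^{-z}
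=\sum_{n\ge0}\frac{z^n}{n!}e^{-z}(1-\tilde a_n).\qedhere
$$
\end{proof}

The number of strengthening shocks has mean $q/p-1$, so $g>0$ says that this mean stays bounded. CH restrict attention to positive $g$ in the text preceding their theorems, and their lifetime formula needs this restriction. To see why, let $X_1$ be standard exponential, and take $\gamma=t$, $\beta=2t$ and $\alpha_{k,l}=2t+1+k/t$. Then $g=0$ and $a_{k,l}=1/e$, so the formula in iii) would give $P\{p\nu\le z\}\to1-e^{-z/e}$. However, $\sum_lw_{k,l}\le p/q=e^{-t}$ for each $k$, and a fatal shock must exceed $3t$ once $k>t^2$. Hence
$$
P\{p\nu\le z\}\le(t^2+1)e^{-t}+(z/p)e^{-3t}\to0 .
$$

\section{A link to phase-type shock models}

The pair $(N_+,N_-)$, stopped at failure, is a Markov chain that never returns to a state it has left. Each event $A_{k,l}$ selects a single path of this chain, with probability $w_{k,l}$, and the $V_i$ are the holding times along that path. Theorem \ref{exact} is thus an instance of the path decomposition of acyclic chains mentioned in the introduction. Phase-type methods for shock models go back at least to Neuts and Bhattacharjee (1981). Eryilmaz and Kan (2019, 2021) apply phase-type and matrix-exponential methods to extreme shock models in which the law of the shock sizes changes.

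The weights $w_{k,l}$ already appear in equations (6) and (7) of CH, where they are obtained by summing negative binomial probabilities. The simplification here comes from keeping the geometric summands of those negative binomial laws separate while passing to the limit.

The same view shows that the limit formulas are exact for Poisson arrivals. Suppose that the $Y_i$ are standard exponential and independent of the shock sizes. A sum of $V_i$ such variables is exponential with rate $p_i$, since its Laplace transform is
$$
\sum_{n\ge1}p_i(1-p_i)^{n-1}(1+s)^{-n}=\frac{p_i}{p_i+s}.
$$
By Theorem \ref{exact}, $P\{pT_\nu\in I,\ A_{k,l}\}$ then equals the right side of \eqref{limit} for every $t$, with $p/q$ and $r_{k,h}/p$ in place of $g$ and $a_{k,h}$.

\section{Conclusion}

Under the tail conditions \eqref{cond}, the joint limit theorem of CH follows from one product formula and the exponential limit of geometric waiting times. For $g>0$, the two gamma variables in the limit are the scaled durations of the running-in period and of the remaining life, counted in shocks. If in addition $0<\mu<\infty$, summing over the possible paths gives the limit law of the lifetime, whether or not the $a_{k,l}$ depend on $k$.

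\end{document}
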